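# One-Dimensional Euclidean Subprofiles of Single-Peaked and Single-Crossing Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a single-peaked and single-crossing (SPSC) preference profile has to be one-dimensional Euclidean. We prove the following.

- A family of voter sets is the family of Euclidean voter sets of some SPSC profile if and only if it is closed under taking subsets and contains all sets of size at most two. With $m$ alternatives, the largest SPSC profile in which no three voters are Euclidean has $\Theta(m^2)$ voters.
- Every SPSC profile with $m$ alternatives is Euclidean on some set of at least $1+\log_2 m$ alternatives, and some are Euclidean on no set of more than $1+\lceil\log_2 m\rceil^2$ alternatives. For $n$ voters with $2\le n\le m$, the guaranteed number of alternatives is $m/n$ up to a factor $O(\log^4 n)$.
- For three voters with a common favourite, the guaranteed fraction of the alternatives tends to exactly $5/8$. Without a common favourite, it lies between $5/9$ and $5/8+o(1)$.

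## 1 Introduction

In Coombs's unfolding model [6], voters and alternatives sit on a line and each voter ranks the alternatives by distance. Profiles that arise in this way are called one-dimensional Euclidean, or just *Euclidean* in this paper. They are single-peaked and single-crossing (SPSC). These two ordinal properties say that alternatives and voters can be ordered from left to right. Being Euclidean says, in addition, that the voters can agree on distances.

Coombs showed that the second requirement is strictly stronger. Chen, Pruhs, and Woeginger [5] gave a non-Euclidean SPSC profile with three voters and six alternatives. For every even $n\ge4$, they also gave one with $n$ voters that becomes Euclidean when any voter is deleted. Chen and Grottke [4] proved that every SPSC profile with at most two voters or at most five alternatives is Euclidean.

Their theorems can also be read as statements about large profiles. In any SPSC profile, each committee of two voters is Euclidean, and so is each shortlist of five alternatives. Suppose now that we may choose the committee or the shortlist. *Must a large SPSC profile contain a larger Euclidean subprofile, and if so, how large?* To our knowledge, this question has not been studied. The known counterexamples with many voters [5] leave open that almost all voters can always be kept.

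For voters, the answer is no. We characterize the possible families of Euclidean voter sets: apart from closure under subsets, the two-voter theorem is the only constraint on them (Theorem 1). The profiles of [5] realize one such family, that of all proper subsets of an even-sized set. A single-crossing profile has at most $\binom m2+1$ distinct preference orders, and we reach a constant fraction of this number without creating a Euclidean triple (Theorem 2).

For alternatives, the answer is yes, but the guaranteed size is only polylogarithmic (Theorem 3). We determine its dependence on the number of voters up to logarithmic factors (Theorem 4). For three voters with a common favourite we find the exact leading constant (Theorem 5).

Deleting voters or alternatives to reach a structured domain has been studied as an algorithmic problem; see [2] and the survey [9]. Several of our tools have precedents. Refuting a representation by adding up a cycle of inequalities is the method of [5], and also of work on Young tableaux that represent outer sums [1, 13]. Breaking the ties of a numerical order inconsistently goes back to Kraft, Pratt, and Seidenberg [12]. Our logarithmic lower bound adapts the usual halving argument for finding rapidly growing subsequences (cf. [3]). The upper bound in Theorem 3 uses the tournaments of Erdős and Moser [10].

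**Paper outline.** Section 2 fixes notation and gives convenient descriptions of SPSC profiles and their representations. Section 3 treats sets of voters, Section 4 treats sets of alternatives, and Section 5 treats three voters. Section 6 lists what remains open.

## 2 Definitions and notations

A *profile* consists of a finite set of alternatives and voters $1,\dots,n$, where voter $v$ has a strict linear order $\succ_v$ on the alternatives. Different voters may have the same order. We write $[\varphi]$ for $1$ if $\varphi$ holds and for $0$ otherwise.

### 2.1 Single-peaked and single-crossing preferences

A profile is *single-peaked* if there is a linear order $<$ of the alternatives, called an *axis*, such that for $a<b<d$ no voter ranks $b$ last among these three. Equivalently, every top segment of every preference order is an interval of the axis. A profile is *single-crossing* if the voters can be numbered so that, for all $a$ and $b$, the voters who prefer $a$ to $b$ form an initial or a final segment.

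Given such a numbering, call a pair of alternatives *contested* if voters $1$ and $n$ disagree on it. On every other pair the voters are unanimous. The connected components of the graph of contested pairs are the *layers*. If $a\succ_1b\succ_1d$ and $\{a,d\}$ is contested, then so is $\{a,b\}$ or $\{b,d\}$. Hence the layers are intervals of $\succ_1$, and all voters rank them in the same order $Z_1\succ Z_2\succ\cdots\succ Z_k$.

**Definition 1.** A *cut function* on a linearly ordered set of alternatives assigns a real number $c(a,b)$ to each pair $a<b$ such that
$$c(a,b)\le c(a,d)\le c(b,d)\qquad\text{whenever } a<b<d .$$
Let $t_1\le\dots\le t_n$ be thresholds that are not values of $c$. The profile *generated* by these data is given, for $a<b$, by $a\succ_v b\iff t_v<c(a,b)$.

The following description is a variant of a characterization by Elkind, Faliszewski, and Skowron [8].

**Lemma 1.** *A profile is SPSC if and only if, for some order of the alternatives and some numbering of the voters, it is generated by a cut function.*

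*Proof.* In a generated profile, the ranking of $a<b<d$ is one of
$$abd,\quad bad,\quad bda,\quad dba. \tag{1}$$
So each $\succ_v$ is transitive and single-peaked. The profile is single-crossing in the order of the thresholds.

Conversely, fix an axis and a single-crossing numbering. Call a contested pair *forward* if voter $1$ prefers its left member. Passing from an earlier to a later entry of (1) only promotes right members of pairs. So two contested pairs that share an alternative are both forward or both not, and the same follows for all contested pairs of one layer.

Each set $Z_1\cup\dots\cup Z_j$ is a top segment for all voters. It is therefore an interval of the axis, and reversing this interval gives another axis. Doing so where necessary, for $j=k,\dots,1$, makes all contested pairs forward.

Now for $a<b$ the voters who prefer $a$ form an initial segment. Let $c(a,b)$ be its size and let $t_v=v-\frac12$. By (1), $c$ is a cut function. ∎

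### 2.2 One-dimensional Euclidean representations

A *representation* of a profile is a map $E$ from its voters and alternatives to $\mathbb R$ such that $a\succ_vb$ implies $|E(a)-E(v)|<|E(b)-E(v)|$. For $E(a)<E(b)$, this means that $2E(v)<E(a)+E(b)$ if $v$ prefers $a$, and $2E(v)>E(a)+E(b)$ otherwise. A profile is *Euclidean* if it has a representation.

A *set of voters* is Euclidean if deleting all other voters leaves a Euclidean profile. A *set of alternatives* is Euclidean if deleting all other alternatives does.

**Theorem A** (Chen and Grottke [4]). *Every single-peaked profile with two voters is Euclidean.*

We may assume that representations respect the axis. Facts of this kind underlie the recognition algorithms in [7, 11].

**Lemma 2.** *If a profile generated by a cut function is Euclidean, then it has a representation that is increasing on the alternatives and non-decreasing on the voters.*

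*Proof.* Take a representation $E$ in which voters with equal orders share a point. Suppose that $u<v<w$ have three different orders. Then some pair of alternatives separates $u$ from $v,w$, and another separates $w$ from $u,v$. So $E(v)$ lies between $E(u)$ and $E(w)$. After a reflection, $E$ is non-decreasing on the voters. It then agrees with the axis on every contested pair.

Next let $a,b$ lie in one layer, with all voters preferring $a$ to $b$. Choose a contested pair $\{b,d\}$. Among $a,b,d$, one of the voters $1,n$ ranks $b$ last and the other ranks $d$ last. Thus $a$ lies between $b$ and $d$, both on the axis and under $E$. It follows that $E$ is increasing on each layer.

For $j=2,3,\dots$ in turn, choose a large number $M_j$. Shift by $-M_j$ the members of $Z_j$ that are left of $Z_1$ on the axis, and shift the other members by $+M_j$. Two members on opposite sides keep their midpoint. Of two members on the same side, every voter prefers the inner one, which is now the closer one. For large enough $M_j$, all of $Z_j$ lies outside the earlier layers and is farther from every voter. This gives the required representation. ∎

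### 2.3 Profiles with a common favourite

An SPSC profile is *centred* if all voters rank the same alternative $o$ first. By Lemma 1, it has an axis
$$\dots<x_2<x_1<o<y_1<y_2<\cdots$$
of *left* and *right* alternatives with the following property. Each voter $v$ interleaves $x_1\succ x_2\succ\cdots$ with $y_1\succ y_2\succ\cdots$, and the number $h_v(i)$ of right alternatives that $v$ prefers to $x_i$ is non-decreasing in both $i$ and $v$. Conversely, any such numbers define a centred profile, which is generated by a cut function on this axis. Exchanging left and right and reversing the numbering of the voters gives the *mirror image* of the profile.

**Definition 2.** A *scale* for a subprofile of a centred profile consists of numbers $\tau_v$ for its voters and numbers $\rho(z)$ for its alternatives $z\ne o$. We require that $\tau$ is non-decreasing, that $\rho$ increases outwards on each side, and that for left $x$ and right $y$
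$$x\succ_vy\implies\tau_v<\rho(y)-\rho(x),\qquad y\succ_vx\implies\tau_v>\rho(y)-\rho(x).$$

**Lemma 3.** *A subprofile of a centred profile is Euclidean if and only if it has a scale.*

*Proof.* Given $E$ as in Lemma 2, put $\tau_v=2E(v)$, $\rho(x)=-E(x)$, and $\rho(y)=E(y)$. Given a scale, put $E(v)=\tau_v/2$, $E(o)=0$, $E(x)=-M-\rho(x)$, and $E(y)=M+\rho(y)$ for a large $M$. ∎

We will repeatedly use the following consequence of Definition 2. For any voters $u,v$, left alternatives $x,x'$, and right alternatives $y,y'$,
$$x\succ_uy\ \text{ and }\ y'\succ_vx'\quad\implies\quad \rho(y')-\rho(y)+\rho(x)-\rho(x')<\tau_v-\tau_u. \tag{2}$$

## 3 No more than two voters are guaranteed to be Euclidean

This section contains our two results on sets of voters.

**Theorem 1.** *Let $\Delta$ be a family of subsets of $\{1,\dots,n\}$. There is an SPSC profile with voters $1,\dots,n$ whose Euclidean voter sets are exactly the members of $\Delta$ if and only if $\Delta$ is closed under taking subsets and contains all sets of size at most two. The profile can be chosen centred and with pairwise distinct orders.*

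To exclude all triples, the proof of Theorem 1 uses $\Theta(n^3)$ alternatives. The next theorem shows that $O(\sqrt n)$ suffice.

**Theorem 2.** *For every $K\ge2$ there is a centred profile with $K^2$ voters and fewer than $27K$ alternatives in which no set of three voters is Euclidean.*

**Corollary 1.** *Let $m\ge54$.*

1. *The largest number of voters in an SPSC profile with $m$ alternatives and no Euclidean set of three voters lies between $\lfloor m/27\rfloor^2$ and $\binom m2+1$.*
2. *The voters of an SPSC profile with $n$ voters and $m$ alternatives can be partitioned into $\lceil n/2\rceil$ Euclidean sets. For $n\le\lfloor m/27\rfloor^2$ this bound is best possible.*

*Proof.* For the lower bounds, use Theorem 2, append alternatives that all voters rank last in the same order, and delete surplus voters. By Theorem A, any two voters are Euclidean, and so is any triple with a repeated order. Finally, each pair of alternatives is reversed at most once along a single-crossing numbering, so there are at most $\binom m2+1$ distinct orders. ∎

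### 3.1 Correctness of Theorem 1

The conditions are necessary by Theorem A. To show that they are sufficient, we start from numbers $\tau$ and $\rho$ that have one cycle of ties for each minimal set outside $\Delta$. We then break the ties cyclically.

*Construction.* Let $\mathcal F$ be the family of minimal sets outside $\Delta$. Choose numbers $\tau_1<\dots<\tau_n$ and $R_F$ for $F\in\mathcal F$, all together linearly independent over $\mathbb Q$.

Let $F=\{f_1,\dots,f_k\}\in\mathcal F$, so $k\ge3$. Define the word
$$\omega=\begin{cases}f_1f_2\cdots f_k& \text{if $k$ is odd},\\ f_1f_2f_1f_3f_4\cdots f_k&\text{if $k$ is even}.\end{cases}$$
Its length $\ell$ is odd. Write $\omega\omega=v_1v_2\cdots v_{2\ell}$. In this word each voter occurs equally often in odd and in even positions. Introduce alternatives $z_j$ with indices modulo $2\ell$, left for even $j$ and right for odd $j$, and put
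$$\rho(z_j)=R_F+\sum_{i=1}^j(-1)^{i+1}\tau_{v_i}.$$
This is well defined modulo $2\ell$. We regard $z_{j-1}z_j$ as an edge with label $v_j$. Call a triple $(v,x,y)$ a *tie* if $\tau_v=\rho(y)-\rho(x)$. Each edge forms a tie with its label.

There are no other ties, and all values of $\rho$ are distinct. For alternatives on different cycles this follows from the choice of the $R_F$. Two non-adjacent alternatives on one cycle are joined by an arc of $s$ edges, where $2\le s\le\ell$. Their difference is an alternating sum of $s$ terms $\tau_{v_i}$ that uses each position of $\omega$ at most once. Only the two copies of $f_1$ can cancel, and only if they occur at the odd distance $\ell-2$. In that case $s\ge\ell-1\ge4$. So the absolute values of the coefficients always add up to at least $2$, and the difference is neither $0$ nor $\pm\tau_v$.

To make the orders distinct, add for each $v<n$ a left alternative $x$ and a right alternative $y$ with $\tau_v<\rho(y)-\rho(x)<\tau_{v+1}$, creating no new ties or repeated values.

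Order each side outwards by increasing $\rho$, and add the common favourite $o$. Voter $v$ prefers $x$ to $y$ if $\tau_v+\rho(x)-\rho(y)$ is negative, and prefers $y$ if it is positive. The ties are broken by letting $v_j$ prefer $z_{j-1}$ to $z_j$. The expression $\tau_v+\rho(x)-\rho(y)$ is strictly monotone in each of $v$, $x$, and $y$, so this defines a centred profile.

*Sets outside $\Delta$ are not Euclidean.* Such a set contains some $F\in\mathcal F$. On the cycle of $F$, a scale $(\tau',\rho')$ would satisfy
$$\rho'(z_j)-\rho'(z_{j-1})>(-1)^{j+1}\tau'_{v_j}\qquad(1\le j\le2\ell). \tag{3}$$
These inequalities add up to $0>0$.

*Sets $U\in\Delta$ are Euclidean.* Each cycle has an edge $z_{j-1}z_j$ whose label is not in $U$. Increase $\rho(z_j),\rho(z_{j+1}),\dots,\rho(z_{j+2\ell-1})$ by $\varepsilon,2\varepsilon,\dots,2\ell\varepsilon$, respectively. Then (3) holds on all other edges of the cycle. For small $\varepsilon>0$ all strict inequalities are preserved, so we obtain a scale for $U$. ∎

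**Example 1.** For $F=\{1,2,3\}$, the values $\tau=(0,1,3)$ already avoid unwanted ties. The cycle is $x_2,y_1,x_1,y_2,x_3,y_3$, and below $o$ the orders are
$$
\begin{aligned}
1&:\ x_1\succ x_2\succ y_1\succ y_2\succ x_3\succ y_3,\\
2&:\ y_1\succ x_1\succ x_2\succ y_2\succ x_3\succ y_3,\\
3&:\ y_1\succ x_1\succ y_2\succ y_3\succ x_2\succ x_3.
\end{aligned}
$$
By (2), any scale would satisfy $\tau_2-\tau_1<\rho(y_3)-\rho(y_2)<\rho(x_2)-\rho(x_1)<\tau_2-\tau_1$.

### 3.2 The construction for Theorem 2 and a technical result

To save alternatives, we let the right alternatives pass the left ones as on a conveyor belt, so that each alternative takes part in many obstructions.

The voters are the pairs $(s,i)\in\{0,\dots,K-1\}^2$ in lexicographic order. We call $s$ the *round* of the voter. The left alternatives, listed outwards, come in triples $x_k,x_k',x_k''$ for $0\le k\le4K-2$. We call the $k$th triple *station $k$*. The right alternatives, listed outwards, come in triples $y_q,y_q',y_q''$ for $0\le q\le5K-1$. Together with $o$, there are $27K-2$ alternatives.

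The *state* of station $k$ for voter $(s,i)$ is
$$q_k(s,i)=\begin{cases}k+s+[k\ge2K-i]&\text{if }k<3K,\\ k+K+[k\ge4K-1-s]&\text{if }k\ge3K.\end{cases}$$
If this state is $q$, then the voter ranks exactly $3q$, $3q+1$, and $3q+2$ right alternatives above $x_k$, $x_k'$, and $x_k''$, respectively. In particular,
$$x_k\succ y_q\succ x_k'\succ y_q'\succ x_k''\succ y_q''.$$
The states lie in $\{0,\dots,5K-1\}$. They are strictly increasing in $k$ and non-decreasing along the voters. So we have defined a centred profile.

A station *rests* between two voters if it has the same state for both, and *moves* otherwise.

**Lemma 4.** *Three voters $u,v,w$ are not Euclidean in either of the following situations.*

1. *We have $u<v<w$, some station moves between $u,v$ and rests between $v,w$, and another station rests between $u,v$ and moves between $v,w$.*
2. *We have $u<v$, some station $k$ moves between $u,v$, and another station rests between $u,v$ in the state $q_k(w)$.*

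*Proof.* Suppose that there is a scale. Put $X_k=\rho(x_k'')-\rho(x_k)$ and $Y_q=\rho(y_q')-\rho(y_q)$. For voters $e$ and $e'$ among the three, (2) gives the following facts.

(a) If $q_k(e)=q$, then $Y_q<X_k$, because $x_k\succ_ey_q$ and $y_q'\succ_ex_k''$.

(b) If station $k$ moves between $e<e'$, then $X_k<\tau_{e'}-\tau_e$. Indeed, for $q=q_k(e)$ we have $x_k''\succ_ey_q''$ and $y_q''\succ_{e'}x_k$.

(c) If station $k$ rests between $e<e'$ in state $q$, then $\tau_{e'}-\tau_e<Y_q$, because $x_k'\succ_{e'}y_q'$ and $y_q\succ_ex_k'$.

In situation 1, applying (c), (a), and (b) to the first station gives $\tau_w-\tau_v<\tau_v-\tau_u$. The second station gives the opposite inequality. In situation 2, with $q=q_k(w)$, we get $\tau_v-\tau_u<Y_q<X_k<\tau_v-\tau_u$. ∎

### 3.3 Correctness of Theorem 2

Take any three voters. We distinguish three cases according to their rounds.

**Case 1:** The voters are $(s,i_1),(s,i_2),(s,i_3)$ with $i_1<i_2<i_3$. Then Lemma 4(1) applies to stations $2K-i_2$ and $2K-i_3$.

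**Case 2:** Their rounds are $s_1<s_2<s_3$. Then Lemma 4(1) applies to stations $4K-1-s_2$ and $4K-1-s_3$.

**Case 3:** The voters are $u=(s,i)$ and $v=(s,j)$ with $i<j$, and a voter $w$ from another round. Between $u$ and $v$, exactly the stations $2K-j,\dots,2K-i-1$ move. The resting stations below $3K$ occupy all integer states in
$$[\,s,\ s+2K-j-1\,]\ \cup\ [\,s+2K-i+1,\ s+3K\,]. \tag{4}$$
Station $0$ rests between $u$ and $v$, and moves between either of them and $w$.

If $w>v$, take the moving station $k=2K-i-1$. Then
$$s+2K-i=q_k(v)\le q_k(w)\le3K-1.$$
If $q_k(w)=q_k(v)$, then Lemma 4(1) applies to stations $k$ and $0$. Otherwise $q_k(w)$ lies in the second interval of (4), and Lemma 4(2) applies.

If $w<u$, take the moving station $k=2K-j$. Then
$$s<k\le q_k(w)\le q_k(u)=s+2K-j.$$
If $q_k(w)=q_k(u)$, then Lemma 4(1) applies to stations $0$ and $k$. Otherwise $q_k(w)$ lies in the first interval of (4), and Lemma 4(2) applies. ∎

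## 4 Euclidean sets of alternatives can be polylogarithmically small

We now keep all voters and delete alternatives. Let $f(n,m)$ be the largest integer such that every SPSC profile with at most $n$ voters and with $m$ alternatives has a Euclidean set of $f(n,m)$ alternatives. Define $f(m)$ in the same way, without a bound on the number of voters.

**Theorem 3.** *For all $m\ge1$,*
$$1+\log_2m\ \le\ f(m)\ \le\ 1+\lceil\log_2m\rceil^2 .$$

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n,m\ge2$ and $N=\min(n,m)$,*
$$\frac m{N+1}\ \le\ f(n,m)\ \le\ C\,\frac mN\,(\log_2N)^4 .$$

### 4.1 A technical result

The *full profile* of a cut function has one threshold below all its values, one above all its values, and one between any two consecutive values. Its voters reveal which of two gaps is longer.

**Lemma 5.** *Let $S$ be a Euclidean set of alternatives in the full profile of $c$, and let $E$ be a representation for $S$ as in Lemma 2. Let $a<a'<b<b'$ belong to $S$. If $c(a',b)-c(a,b')$ is non-zero, then it has the same sign as*
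$$\bigl(E(a')-E(a)\bigr)-\bigl(E(b')-E(b)\bigr).$$

*Proof.* If $c(a,b')<c(a',b)$, then some voter $v$ prefers $b'$ to $a$ and $a'$ to $b$. Hence $E(a)+E(b')<2E(v)<E(a')+E(b)$. In the other case all these inequalities are reversed. ∎

Lengths are ordered transitively. Both upper bounds come from cut functions for which every large set of alternatives contains gaps that are compared cyclically.

### 4.2 Correctness of Theorem 3

*Lower bound.* Let the profile be generated by $c$ on $1<\dots<m$. We use induction on $m$; the cases $m\le2$ are trivial. Put $\mu=\lceil m/2\rceil$.

Suppose first that $c(1,m)\ge c(\mu-1,\mu)$. By induction, $\{1,\dots,\mu\}$ contains a Euclidean set $S$ of size at least $\log_2m$. Take a representation $E$ for $S$ as in Lemma 2. For $a<b$ in $S$ and any $z\in S$, we have
$$c(a,b)\le c(\mu-1,\mu)\le c(1,m)\le c(z,m).$$
So a voter who prefers $m$ to some member of $S$ ranks $S$ from right to left.

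Place $m$ very far to the right. The voters who rank $m$ below all of $S$ keep their positions. Any other voter prefers $m$ exactly to a non-empty initial segment of $S$, ending in some $z$. Place this voter just to the right of $(E(z)+E(m))/2$, which is to the right of all of $S$. This shows that $S\cup\{m\}$ is Euclidean.

Otherwise $c(1,m)<c(\mu-1,\mu)\le c(\mu,\mu+1)$. Then the symmetric argument adds alternative $1$ to a Euclidean subset of $\{\mu,\dots,m\}$.

*Upper bound.* Let $L=\lceil\log_2m\rceil$. It suffices to treat $2^L$ alternatives. We identify them with the binary words of length $L$, in lexicographic order.

For each $\ell<L$, fix a tournament $T_\ell$ on $\{0,1\}^\ell$ with no transitive subtournament on $2\ell+2$ vertices [10]. Such a tournament exists because, for $r=2\ell+2$, the expected number of transitive $r$-sets in a random tournament is at most $2^{\ell r-\binom r2}<1$.

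Suppose that the words $a$ and $b$ have prefixes $p$ and $q$ of length $\ell$, followed by the bits $i$ and $j$. Put
$$\delta_\ell(a,b)=\begin{cases}2i+j&\text{if }p\to q\text{ in }T_\ell,\\ i+2j&\text{otherwise,}\end{cases}\qquad c(a,b)=\sum_{\ell=0}^{L-1}4^{-\ell}\delta_\ell(a,b).$$
The numbers $\delta_\ell$ are base-$4$ digits, so values of $c$ are compared by their first differing digit. If $a$ or $b$ increases, the first digit that changes increases. Hence $c$ is a cut function.

Let $S$ be a non-empty Euclidean set in its full profile, with $E$ as in Lemma 2. Call a word $p$ *branching* if both $p0$ and $p1$ are prefixes of members of $S$. There are exactly $|S|-1$ branching words. For each of them, choose members $a_p,a_p'\in S$ with prefixes $p0,p1$, and put $\lambda(p)=E(a_p')-E(a_p)$.

Let $p<q$ be branching words of the same length $\ell$. The numbers $c(a_p',a_q)$ and $c(a_p,a_q')$ agree in all digits before digit $\ell$. In digit $\ell$ they have the values $2$ and $1$ if $p\to q$, and the values $1$ and $2$ otherwise. By Lemma 5, the arc between $p$ and $q$ points to the word with the smaller $\lambda$.

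So the branching words of length $\ell$ form a transitive subtournament of $T_\ell$. Therefore
$$|S|-1\le\sum_{\ell=0}^{L-1}(2\ell+1)=L^2. \qquad∎$$

### 4.3 Correctness of Theorem 4

*Lower bound.* The favourites of the voters cut an axis into at most $n+1$ intervals, which share their endpoints. On the largest interval, every voter ranks from left to right or from right to left. This interval is Euclidean and has at least $m/(n+1)$ alternatives. For $n>m$ the claimed bound is below $1$.

*Upper bound.* The profile of Section 4.2 has quadratically many voters. We need a version with almost linearly many, that is, a cut function with few values.

**Lemma 6.** *For every $L\ge1$ there is a function*
$$c:\{0,\dots,3^L-1\}^2\to\{0,\dots,2L3^L-1\},$$
*non-decreasing in both arguments, whose full profile has no Euclidean set of more than $192L^3$ alternatives.*

*Proof.* Let $\xi:\{0,\dots,3^L-1\}^2\to\{0,1\}$. Consider intervals $I=[p,p']$ and $J=[q,q']$ with integer endpoints $p<p'<q<q'$ in this range. Say that $I$ *beats* $J$ if $\xi(p',q)>\xi(p,q')$, and that $J$ *beats* $I$ if $\xi(p',q)<\xi(p,q')$.

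Put $r=16L+1$. We choose $\xi$ so that, in every sequence of $r$ pairwise disjoint intervals of positive length, some interval beats an earlier one. For a uniformly random $\xi$, a fixed sequence fails with probability $(3/4)^{\binom r2}$, because different pairs of intervals involve different arguments of $\xi$. There are at most $9^{Lr}$ sequences, and
$$9^{Lr}(3/4)^{\binom r2}=\bigl(9\cdot(3/4)^8\bigr)^{Lr}<1.$$
So a suitable $\xi$ exists.

Write $a_g=\lfloor a/3^g\rfloor$ and define
$$c(a,b)=\sum_{g=0}^{L-1}3^g\bigl(a_g+b_g+\xi(a_g,b_g)\bigr).$$
Each summand is smaller than $2\cdot3^L$. Each is also non-decreasing in $a$ and $b$, since an increase of $a_g$ or $b_g$ compensates for any decrease of $\xi$.

Let $S$ be a Euclidean set, with $E$ as in Lemma 2. A *gap* is a pair $a<a'$ of consecutive members of $S$. Its *height* is the largest $h$ with $a_h\ne a_h'$, and its *weight* is
$$\Lambda(a,a')=\sum_{g\le h}3^g(a_g'-a_g).$$
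Since $a_{h+1}=a_{h+1}'$, each term is smaller than $3^{h+1}$. Hence $3^h\le\Lambda(a,a')<3L\cdot3^h$. Classify the gaps by the pair $(h,\lfloor2\Lambda/3^h\rfloor)$. There are fewer than $6L^2$ classes.

Suppose that some class of height $h$ contains $2r-1$ gaps. Taking every second one from left to right gives $r$ gaps whose intervals $[a_h,a_h']$ are pairwise disjoint. For two of these gaps, with $a<a'<b<b'$, we have
$$c(a',b)-c(a,b')=\Lambda(a,a')-\Lambda(b,b')+\sum_{g\le h}3^g\bigl(\xi(a_g',b_g)-\xi(a_g,b_g')\bigr).$$
The weights differ by less than $3^h/2$. The terms with $g<h$ also contribute less than $3^h/2$ in absolute value. So the term with $g=h$ determines the sign whenever it is non-zero.

By Lemma 5, a gap whose interval beats that of another gap is strictly longer under $E$. Listing the $r$ gaps by non-increasing length now contradicts the choice of $\xi$. Thus each class has at most $2r-2=32L$ gaps, and $|S|\le192L^3$. ∎

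To finish the proof of Theorem 4, we may assume $N\ge9$, since smaller values are covered by the choice of $C$. Let $L$ be the largest integer with $3L3^L\le N$. Then $L\le\log_2N$ and $N<18L3^L$.

Choose a non-decreasing map $\pi:\{1,\dots,m\}\to\{0,\dots,3^L-1\}$ whose fibres have at most $2m/3^L$ elements. The full profile of the cut function $c(\pi(a),\pi(b))$ has at most $2L3^L+1\le n$ voters. If $S$ is Euclidean in this profile, then $\pi(S)$ is Euclidean in the full profile of $c$. Hence
$$|S|\le192L^3\cdot\frac{2m}{3^L}\le6912\,L^4\,\frac mN. \qquad∎$$

## 5 Three voters with a common favourite keep five eighths of the alternatives

By Theorem A, $f(2,m)=m$. Our last result measures the cost of a third voter.

**Theorem 5.**

1. *Every centred profile with three voters and $m$ alternatives has a Euclidean set of at least $5m/8$ alternatives.*
2. *For every $m$, some centred profile with three voters and $m$ alternatives has no Euclidean set of more than $5m/8+O(\sqrt m)$ alternatives.*
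3. *For arbitrary SPSC profiles with three voters, $5m/9\le f(3,m)\le5m/8+O(\sqrt m)$.*

### 5.1 A technical result

**Lemma 7.** *A centred profile with three voters has a Euclidean set that contains $o$, all right alternatives, and at least a quarter of the left alternatives.*

*Proof.* Partition $x_1,x_2,\dots$ greedily into consecutive non-empty *windows* $W_0,W_1,\dots$. If $W_j$ starts at index $i_j$, then it consists of all $x_i$ with $i\ge i_j$ that satisfy
$$h_2(i)\le h_3(i_j)\quad\text{for even }j,\qquad\qquad h_1(i)\le h_2(i_j)\quad\text{for odd }j.$$
If $e$ is even and $W_{e+2}$ exists, then $h_3(i_e)<h_2(i_{e+1})<h_1(i_{e+2})$. Applying this to the even number $e\in\{j+1,j+2\}$ gives
$$h_3(i)<h_1(i')\qquad\text{for }x_i\in W_j\text{ and }x_{i'}\in W_{j+4}. \tag{5}$$

For $r\in\{0,1,2,3\}$, let $S_r$ consist of $o$, all right alternatives, and all windows $W_j$ with $j\equiv r\pmod4$. It suffices to show that each $S_r$ has a scale.

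For a window $W=\{x_i,\dots,x_{i^*}\}$ in $S_r$, form the *piece* $W\cup\{y_l: h_1(i)<l\le h_3(i^*)\}$. Each remaining right alternative forms a piece by itself. By (5), the pieces are disjoint and all voters rank them in the same order. So it is enough to give all pieces scales with a common $\tau$. Adding rapidly growing constants to $\rho$ on successive pieces then gives a scale for $S_r$.

By Theorem A and Lemma 3, every subprofile with two voters has a scale. We may assume that its two values of $\tau$ are $0$ and $1$. To achieve this, separate them slightly if they are equal, multiply all numbers by a positive factor, and add a constant to $\tau$ and to $\rho$ on the right side.

Consider the piece of a window $W$ that starts at index $i$. Let $M$ be large.

**Case 1: $r$ is even.** We use $\tau=(0,1,M)$. Call $y_l$ *inner* if $l\le h_3(i)$, and *outer* otherwise. Voter $3$ ranks the inner alternatives above all of $W$. By the definition of the window, voters $1$ and $2$ rank the outer alternatives below all of $W$.

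On $W$ and the inner alternatives, take a scale for voters $1$ and $2$. For the outer alternatives, choose increasing numbers $\eta(y)$ that interleave with the numbers $\rho(x)$, $x\in W$, as in $\succ_3$. Put $\rho(y)=\eta(y)+M$. Then voter $3$ compares $W$ with the outer alternatives correctly. All remaining requirements hold for large $M$.

**Case 2: $r$ is odd.** We use $\tau=(-M,0,1)$. Call $y_l$ inner if $l\le h_2(i)$, and outer otherwise. Voters $2$ and $3$ rank the inner alternatives above all of $W$, and voter $1$ ranks the outer ones below all of $W$.

On $W$ and the outer alternatives, take a scale for voters $2$ and $3$. For the inner alternatives, choose $\eta$ according to $\succ_1$ and put $\rho(y)=\eta(y)-M$. Again this is a scale for large $M$.

In both cases, one value of $M$ works for all pieces. ∎

### 5.2 Correctness of Theorem 5

*Statement 1.* Passing to the mirror image if necessary, assume that there are $p$ left and $q\ge p$ right alternatives. Lemma 7 gives a Euclidean set of size at least $1+q+p/4\ge5m/8$.

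*Statement 2.* Let $K=\lceil\sqrt{m/8}\,\rceil$ and $Q=K^2$. Split the indices $1,\dots,Q$ into $K$ consecutive *groups* of size $K$. We define a *block* with left alternatives $a_1,\dots,a_Q,b_1,\dots,b_Q$ and right alternatives $y_1,\dots,y_Q,z_1,\dots,z_Q$, both listed outwards. Let $A_k$ and $Y_k$ list the $a_i$ and the $y_i$ of the $k$th group. From best to worst, the orders on the block are
$$
\begin{aligned}
1&:\ A_1\,Y_1\,A_2\,Y_2\cdots A_K\,Y_K\ \ b_1\,z_1\,b_2\,z_2\cdots b_Q\,z_Q,\\
2&:\ Y_1\,A_1\,Y_2\,A_2\cdots Y_K\,A_K\ \ b_1\,z_1\,b_2\,z_2\cdots b_Q\,z_Q,\\
3&:\ y_1\cdots y_Q\ \ a_1\,z_1\,a_2\,z_2\cdots a_Q\,z_Q\ \ b_1\cdots b_Q.
\end{aligned}
$$
All voters rank $o$ first, then this block, and then a disjoint copy of its mirror image. This is a centred profile with $8Q+1\ge m$ alternatives.

Let $S$ be a Euclidean set. Fix a scale for $S$, and put $\alpha=\tau_2-\tau_1$ and $\beta=\tau_3-\tau_2$. If $i<j$ and $z_i,b_j,z_j\in S$, then $b_j\succ_2z_j$ and $z_i\succ_1b_j$, so (2) gives
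$$\rho(z_j)-\rho(z_i)>\alpha. \tag{6}$$

**Claim 1.** *The set $S$ contains at most $3Q+2K$ alternatives of the first block.*

Suppose that $S$ contains all four alternatives of each of three indices $i<j<l$ from one group. From $a_i\succ_3z_i$ and $z_j\succ_3a_l$, and then from $a_l\succ_1y_i$ and $y_i\succ_2a_i$, we get
$$\rho(z_j)-\rho(z_i)<\rho(a_l)-\rho(a_i)<\alpha.$$
This contradicts (6). So at most $2K$ indices contribute four alternatives, which proves the claim.

**Claim 2.** *If $\beta\le\alpha$, then $S$ contains at most $2Q+4K+2$ alternatives of the first block.*

Suppose that $S$ contains both $b$ and $z$ for three indices $i<j<l$. By (6), $\rho(z_l)-\rho(z_i)>2\alpha$. But $b_i\succ_1z_i$ and $z_l\succ_3b_i$ give $\rho(z_l)-\rho(z_i)<\alpha+\beta\le2\alpha$. So there are at most two such indices.

Suppose next that $S$ contains both $a$ and $y$ for indices $i_1<\dots<i_5$ from five different groups. From $a_{i_2}\succ_2y_{i_3}$ and $y_{i_1}\succ_1a_{i_2}$ we get $\rho(y_{i_3})-\rho(y_{i_1})>\alpha$. Likewise $\rho(y_{i_5})-\rho(y_{i_3})>\alpha$. But $a_{i_1}\succ_1y_{i_1}$ and $y_{i_5}\succ_3a_{i_1}$ give $\rho(y_{i_5})-\rho(y_{i_1})<\alpha+\beta\le2\alpha$. So there are at most $4K$ such indices, which proves the claim.

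Both claims hold for the mirrored block with $\alpha$ and $\beta$ exchanged. Claim 2 therefore applies to at least one of the two blocks, and
$$|S|\le1+(3Q+2K)+(2Q+4K+2)=\tfrac58m+O(\sqrt m).$$
Restricting the profile to any $m$ alternatives that include $o$ proves Statement 2.

*Statement 3.* The upper bound follows from Statement 2. For the lower bound, take the axis given by Lemma 1. Let $A$ be the set of alternatives to the left of all three favourites, and let $D$ be the set of those to the right of all three. By symmetry, assume $|A|\le|D|$.

After deleting $A$, some voter ranks the remaining alternatives from left to right. By Theorem A and Lemma 2, the other two voters have a representation that is increasing on these alternatives. The remaining voter can be placed to the left of all of them. This gives a Euclidean set of size $m-|A|$.

On the other hand, the restriction to $A\cup D$ becomes a centred profile when a common favourite is added. By Lemma 7, $A\cup D$ contains a Euclidean set of size at least $|D|+|A|/4\ge5|A|/4$. Finally, $\max\{m-|A|,\,5|A|/4\}\ge5m/9$. ∎

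## 6 Conclusion and outlook

For sets of voters, the two-voter theorem of [4] is the only guarantee that SPSC profiles offer, and Euclidean triples can be absent even among quadratically many distinct voters. For sets of alternatives, the guarantee grows with the profile, but only polylogarithmically when the number of voters is unrestricted.

Three gaps remain. First, we have not determined the order of $f(m)$ between $\log m$ and $\log^2m$, nor whether a logarithmic factor is needed in Theorem 4 when $m$ is much larger than $n$.

Second, the constant $5/8$ is proved to be exact only for three voters with a common favourite. Can the alternatives between the favourites push it lower?

Third, Corollary 1 leaves a constant factor open. How close to $\binom m2+1$ can the number of voters come before a Euclidean triple must appear?
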